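# HOW MANY MOMENTS OF LABOR SUPPLY ARE NEEDED WITH NONLINEAR BUDGET SETS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression of hours of work on the budget set uses only the conditional mean. We ask how many conditional moments are needed to learn the effect of a tax reform on the whole distribution of hours. Individuals have strictly convex preferences over hours and consumption, with unrestricted heterogeneity that is independent of the budget set. Moments are known on all continuous, piecewise linear budget frontiers with net wages in a given bounded interval and at most $k$ nonconvex kinks. For reforms within this class the answer is exactly $\max\{2,2k+1\}$. Thus the mean and variance suffice for convex budget sets with any number of segments, and one nonconvex kink calls for the third moment. With one moment fewer, even the effect on tax revenue is not identified. We also show that, if mean hours vary across convex budget sets, these sets identify the distribution of an independent optimization error with mean zero and finite variance.

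JEL Classification: C14, D11, H24, J22

Keywords: Nonlinear budget sets, identification, conditional moments, random utility.

## 1. Introduction

The effects of a nonlinear tax depend on where people locate on the tax schedule. Revenue, bunching and the take-up of transfers all involve more of the distribution of hours than its mean. The likelihood methods described by Hausman (1985) deliver that distribution under parametric assumptions. Blomquist and Newey (1999) avoid those assumptions by regressing hours on the entire budget set. They point out that their method uses only first moments, and describe the cost as a loss of efficiency.

In this paper we ask what the other moments contribute to identification when heterogeneity is unrestricted. A single moment might be enough, since it is a function of an infinite dimensional regressor. On the other hand, an unrestricted distribution might require all of its moments. We find that the number needed is finite and depends only on the number of nonconvexities. Suppose that preferences are strictly convex and independent of the budget set, and that moments are known on all continuous, piecewise linear frontiers with net wages in a bounded interval and at most $k$ nonconvex kinks. Then the first $\max\{2,2k+1\}$ moments determine the change in the distribution of hours between any two of these budget sets. No smaller number does, even if those moments are known on frontiers with arbitrarily many nonconvex kinks.

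The closest earlier work is Blomquist, Kumar, Liang and Newey (2023). They allow general heterogeneity, show that the regression on convex budget sets is three dimensional, and characterize the restrictions that utility maximization places on it. Their representation, our Lemma 3.1, goes from distributions to moments. We solve the inverse problem, and also solve it for nonconvex budget sets, where the representation fails. For linear budget sets, Maes and Malhotra (2023, 2024) use higher moments to obtain average Slutsky terms, local welfare approximations and inequality tests. With kinked budget sets we find that finitely many moments give distributional effects exactly, for reforms of any size. Average choices are known to be highly informative under more structure, as in Lu (2016), Ahn, Echenique and Saito (2018), and Allen and Rehbeck (2020). We know of no earlier result on the number of moments needed when heterogeneity and income effects are unrestricted.

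The results also bear on welfare measurement and optimization errors. Hausman and Newey (2016) show that demand distributions on linear budget sets do not identify average equivalent variation. Three moments on budget sets with at most one nonconvex kink, together with one baseline distribution, identify its whole distribution. Two moments do not. In addition, the sufficiency of two moments on convex budget sets lets us separate heterogeneity from an independent optimization error without a parametric model for either.

Section 2 gives the model and the main theorem. Sections 3 and 4 treat convex and nonconvex budget sets. Section 5 considers optimization errors and estimation, and Section 6 concludes. Proofs are in the Appendix.

## 2. Data generating process and moments of hours of work

Hours are $\ell\in[0,1]$ and consumption is $c$. To avoid boundary cases we let $c$ be any real number. Net wages lie in $W=(\underline w,\bar w)$, where $0<\underline w<\bar w<\infty$. This interval may be as short as we please.

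A budget frontier is a continuous, piecewise linear function $B:[0,1]\to\mathbb R$ with finitely many segments and slopes in $W$. A kink is *nonconvex* if the slope rises there. Let $\mathcal B_k$ be the set of frontiers with at most $k$ nonconvex kinks, so that $\mathcal B_0$ describes the convex budget sets. The number of other kinks is not restricted.

**Assumption 1:** Utility $u(\ell,c,v)$ is measurable in $v$, continuous and strictly quasi-concave in $(\ell,c)$, and strictly increasing in $c$. The heterogeneity $v$ is independent of $B$. Desired hours $h(B,v)$ are the smallest maximizer of $u(\ell,B(\ell),v)$.

The dimension of $v$ is arbitrary. No differentiability is required, and ties and corner solutions may have positive probability. A *population* is a utility function and a distribution of $v$ satisfying Assumption 1. Let $\mu_B$ be the distribution of $h(B,v)$, and let

$$M_f(B)=E[f(h(B,v))],\qquad M_j(B)=E[h(B,v)^j].$$

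The budget set regression is $M_1$. A tilde marks the same objects for a second population. Gross income is affine in hours, and tax paid is gross income less consumption. Hence two populations with the same mean hours yield the same revenue exactly when they have the same mean consumption $E[B(h(B,v))]$.

Our object of interest is the reform effect $\mu_{B'}-\mu_B$. Finitely many moments cannot determine the level $\mu_B$, as is seen by considering people whose hours never change. Given reform effects, the distribution at one status quo determines it everywhere else.

**Theorem 2.1.** *Let $k\ge0$ and $r(k)=\max\{2,2k+1\}$.*

*(a) If two populations are such that $\tilde M_j-M_j$ is constant on $\mathcal B_k$ for each $j\le r(k)$, then*

$$\tilde\mu_{B'}-\tilde\mu_B=\mu_{B'}-\mu_B\quad\text{for all }B,B'\in\mathcal B_k.$$

*(b) There are two populations, with infinitely differentiable utility that is decreasing in hours, whose first $r(k)-1$ moments agree on every budget frontier. They have the same distribution of hours at some $B\in\mathcal B_0$, but yield different tax revenue at some $B'\in\mathcal B_k$.*

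The constants in part (a) will allow for errors in observed hours. Both parts are proved constructively.

## 3. Convex budget sets

Let $S(\ell,c,w)$ be the probability that desired hours exceed $\ell$ on the linear frontier that passes through $(\ell,c)$ with slope $w$. The following representation is due to Blomquist, Kumar, Liang and Newey (2023).

**Lemma 3.1.** *If Assumption 1 holds and $B\in\mathcal B_0$, then $\Pr(h(B,v)>\ell)=S(\ell,B(\ell),B'(\ell))$ at every $\ell\in(0,1)$ that is not a kink. Hence, for Lipschitz $f$,*

$$M_f(B)=f(0)+\int_0^1f'(\ell)\,S(\ell,B(\ell),B'(\ell))\,d\ell. \tag{3.1}$$

### 3.1. Two moments

To invert (3.1) we need only two segments. Fix wages $w_1>w_2$, and regard $M_f$ as a function of the location $(\ell,c)$ of the kink. Define

$$S_j=S(\ell,c,w_j),\qquad b=S_1-S_2,\qquad D_j=\partial_\ell+w_j\partial_c .$$

For almost every $(\ell,c)$, $b$ is the probability that desired hours are at the kink. In terms of the two virtual incomes, $D_1D_2=-(w_1-w_2)^2\partial^2/\partial y_1\partial y_2$.

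**Theorem 3.2.** *If Assumption 1 holds then, in the sense of distributions on $(0,1)\times\mathbb R$,*

$$b=\tfrac12D_1D_2M_2-\ell\,D_1D_2M_1,\qquad (w_1-w_2)\,\partial_cS_1=D_1b-D_1D_2M_1. \tag{3.2}$$

*If $\tilde M_1-M_1$ and $\tilde M_2-M_2$ are constant on the two-segment frontiers in $\mathcal B_0$, then $\tilde\mu_B-\mu_B$ is the same for all $B\in\mathcal B_0$.*

The first formula obtains the amount of bunching from the mean and variance of hours. It is unchanged if hours contain an error with conditional mean zero and constant variance. It therefore applies even when such errors leave no visible bunching.

### 3.2. One moment

We can describe exactly what the mean leaves undetermined.

**Theorem 3.3.** *Two populations have the same $M_1$ on $\mathcal B_0$ if and only if there is a function $\phi(\ell,c)$, vanishing at $\ell=0$ and $\ell=1$, such that for all $B\in\mathcal B_0$ and all $\ell$,*

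$$\int\min\{x,\ell\}\,(\tilde\mu_B-\mu_B)(dx)=\phi(\ell,B(\ell)). \tag{3.3}$$

*On a frontier in $\mathcal B_0$ with kinks $\ell_j$ and slopes $w_j$, their mean consumption then differs by*

$$\sum_j(w_j-w_{j+1})\,\phi(\ell_j,B(\ell_j)). \tag{3.4}$$

*Every $\phi\in C_c^\infty((0,1)\times\mathbb R)$ with small enough $C^2$ norm arises from two populations that have smooth utility, decreasing in hours, and the same $M_1$ on all budget frontiers, convex or not.*

In the language of the calculus of variations, the mean determines $S$ up to a null Lagrangian $\phi_\ell+w\phi_c$. By (3.4), the resulting ambiguity in revenue arises entirely at the kinks.

## 4. Nonconvex budget sets

An indifference curve can touch a frontier with $k$ nonconvex kinks at $k+1$ places. After a small change in the frontier a person may jump between those places or move slightly near them. The effect on $f(h)$ then involves the value and the slope of $f$ at $k+1$ points, and a polynomial of degree $2k+1$ can match all of these. The difficulty is that the points differ across people. We isolate them by taking mixed differences across budget sets.

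### 4.1. An inversion formula

Fix $B\in\mathcal B_k$. Its nonconvex kinks divide $[0,1]$ into at most $k+1$ closed *pieces*, on each of which $B$ is concave. Choose $w^-<w^+$ in $W$ with all slopes of $B$ strictly between them. For a point $x$, and a nonempty finite union $A$ of points and closed intervals, define

$$T_x(\ell)=B(x)+\min\{w^+(\ell-x),\,w^-(\ell-x)\},\qquad B_A=\max_{x\in A}T_x .$$

The frontier $B_A$ equals $B$ on $A$ and taxes all other hours more heavily. We use formal symbols $[A]$, multiplied by the rule $[A][A']=[A\cup A']$. Put $M_f[A]=M_f(B_A)$, and extend this linearly to combinations of symbols.

Take nodes $0=a_0<\dots<a_N=1$ that include the nonconvex kinks. Call $I_i=[a_{i-1},a_i]$ a *cell*, and let $\delta$ be the greatest cell length. A *pattern* $\tau$ consists of a set $R$ of at least two pieces and a cell $I_P\subset P$ for each $P\in R$. A piece is *skipped* if it lies between two members of $R$ but is not in $R$. The pattern has the following *marked nodes* $a_P$:

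- the right endpoint of $I_P$, for the leftmost $P\in R$;
- the left endpoint of $I_P$, for every other $P\in R$;
- the left endpoint of $P$, for every skipped $P$.

Define the mixed difference

$$\pi_\tau=\prod_{P\in R}\big([I_P]-[a_P]\big)\prod_{P\text{ skipped}}[a_P].$$

List the marked nodes, repeating one if necessary to obtain $k+1$ entries. Let $H_\tau$ be the Hermite interpolant of $f$ on this list with each entry counted twice. It is a polynomial of degree at most $2k+1$ that does not depend on the population.

**Theorem 4.1.** *If Assumption 1 holds, $B\in\mathcal B_k$ and $f\in C^{2k+2}[0,1]$, then*

$$\Big|M_f(B)-\sum_{i=1}^NM_f[I_i]+\sum_{i=1}^{N-1}M_f[a_i]-\sum_\tau M_{H_\tau}\pi_\tau\Big|\le\frac{2^{k+1}\|f^{(2k+2)}\|_\infty}{(2k+2)!}\,N\delta^2. \tag{4.1}$$

*The first two sums involve only frontiers in $\mathcal B_0$. The third involves only $M_1,\dots,M_{2k+1}$ on $\mathcal B_k$.*

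For evenly refined grids the error is $O(1/N)$, uniformly over all populations. There can be of order $N^{k+1}$ patterns, but any one person contributes to only $O(N)$ of them.

### 4.2. The last moment is needed

**Theorem 4.2.** *For each $k\ge1$ there are two populations, with finite dimensional heterogeneity and infinitely differentiable utility that is decreasing in hours, such that:*

*(i) $\tilde M_j(B)=M_j(B)$ for all $j\le2k$ and every continuous function $B$;*

*(ii) $\tilde\mu_B=\mu_B$ for every $B\in\mathcal B_{k-1}$;*

*(iii) mean consumption differs on some frontier that is the maximum of $k+1$ lines, and the probability of choosing the last segment differs on some such frontier.*

Parts (ii) and (iii) show that each additional nonconvex kink reveals behavior that cannot be predicted from complete distributions on all budget sets with fewer. The construction uses a Hankel determinant of derivatives. It is analogous to the use of moment matrices for finite mixtures, where $k+1$ atoms also call for $2k+1$ moments (Lindsay, 1989). We represent a population as a flow, as Fiorini (2004) does for finite choice sets.

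These results apply to the equivalent variation $e(v)$ of a change from a linear frontier $L_0$ to a steeper one $L_1$. As in Bhattacharya (2015), a choice probability gives its distribution. If $L_0+t$ and $L_1$ cross at $\ell^*\in(0,1)$, then

$$e(v)>t\iff h(\max\{L_0+t,L_1\},v)>\ell^*,$$

because both statements say that $L_1$ is strictly preferred to $L_0+t$. Also, $e(v)$ always lies in the closure of this range of $t$. By Theorem 2.1, three moments on $\mathcal B_1$ and one distribution $\mu_B$ therefore identify the distribution of $e(v)$. By Theorem 4.2, two moments on all frontiers and complete distributions on $\mathcal B_0$ do not.

## 5. Optimization errors and estimation

**Assumption 2:** Observed hours are $\hat h=h(B,v)+\varepsilon$, where $\varepsilon$ is independent of $(B,v)$ and has mean zero and finite variance.

The distribution of $\varepsilon$ is unknown, and its characteristic function may have zeros.

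**Theorem 5.1.** *Suppose that Assumptions 1 and 2 hold and $M_1$ is not constant on $\mathcal B_0$.*

*(a) The conditional distributions of $\hat h$ on $\mathcal B_0$ identify the distribution of $\varepsilon$, and $\mu_B$ for every $B\in\mathcal B_0$.*

*(b) If $E|\varepsilon|^{r(k)}<\infty$, the first $r(k)$ conditional moments of $\hat h$ on $\mathcal B_k$ identify $\mu_{B'}-\mu_B$ for all $B,B'\in\mathcal B_k$.*

Smooth average effects can be estimated without deconvolution. Consider a reform between two distributions of convex budget sets, under which $(B(\ell),B'(\ell))$ has densities $q_0(c,w\mid\ell)$ and $q_1(c,w\mid\ell)$. By (3.1), the average effect on $f(h)$ is

$$\beta=\int\omega\,S\;d\ell\,dc\,dw,\qquad \omega(\ell,c,w)=f'(\ell)\,[q_1(c,w\mid\ell)-q_0(c,w\mid\ell)].$$

Suppose that $\omega\in C_c^\infty((0,1)\times\mathbb R\times W)$. Choose densities $\kappa,\lambda\in C_c^\infty(W)$, with the support of $\kappa$ strictly above both the support of $\lambda$ and all wages in the support of $\omega$. For a two-segment frontier $x=(\ell,c,w_1,w_2)$ define

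$$\psi(x)=\frac{\kappa(w_1)\lambda(w_2)}{w_1-w_2}\int_{-\infty}^c\!\int\omega(\ell,t,w)\,dw\,dt,\qquad \xi(x)=D_1\psi(x)-\kappa(w_1)\,\omega(\ell,c,w_2),$$

$$\alpha_1=D_1D_2(\psi-\ell\xi),\qquad\alpha_2=\tfrac12D_1D_2\xi .$$

**Theorem 5.2.** *Suppose that Assumptions 1 and 2 hold, $E\varepsilon^4<\infty$, and $\omega$ is as above. Let $(\hat h_i,x_i)$, $i\le n$, be i.i.d. observations on two-segment convex budget sets. Suppose that $x_i$ has a known density $p$, bounded away from zero on the supports of $\alpha_1$ and $\alpha_2$. Then*

$$\hat\beta=\frac1n\sum_{i=1}^n\frac{\alpha_1(x_i)\hat h_i+\alpha_2(x_i)\hat h_i^2}{p(x_i)}$$

*is unbiased and $\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,V)$, where $V<\infty$ is the variance of a summand.*

A known density corresponds to an experiment in which budget sets are assigned at random.

## 6. Conclusion

Under unrestricted heterogeneity, confining attention to mean hours costs identification as well as efficiency. For convex budget sets, one more regression, of squared hours on the budget set, restores identification of all distributional effects of reform. With $k\ge1$ nonconvex kinks, exactly $2k+1$ moments are needed.

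The positive results require rich, exogenous variation in budget sets. The frontiers in (4.1) need not be close to the one being evaluated, and a few tax years will not supply them all. The negative results hold however much variation is available within the given range of net wages.

## References

[1] Ahn, D., F. Echenique and K. Saito (2018), "On Path Independent Stochastic Choice," *Theoretical Economics 13*, 61-85.

[2] Allen, R. and J. Rehbeck (2020), "Identification of Random Coefficient Latent Utility Models," arXiv:2003.00276.

[3] Bhattacharya, D. (2015), "Nonparametric Welfare Analysis for Discrete Choice," *Econometrica 83*, 617-649.

[4] Blomquist, S., A. Kumar, C.-Y. Liang and W. Newey (2023), "Nonlinear Budget Set Regressions for the Random Utility Model," NBER Working Paper 31194. Earlier version (2015): "Individual Heterogeneity, Nonlinear Budget Sets, and Taxable Income."

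[5] Blomquist, S. and W. Newey (1999), "Nonparametric Estimation with Nonlinear Budget Sets," MIT Working Paper 99-03. Revised version (2002): *Econometrica 70*, 2455-2480.

[6] Fiorini, S. (2004), "A Short Proof of a Theorem of Falmagne," *Journal of Mathematical Psychology 48*, 80-82.

[7] Hausman, J. (1985), "The Econometrics of Nonlinear Budget Sets," *Econometrica 53*, 1255-1282.

[8] Hausman, J. and W. Newey (2016), "Individual Heterogeneity and Average Welfare," *Econometrica 84*, 1225-1248.

[9] Lindsay, B. (1989), "Moment Matrices: Applications in Mixtures," *Annals of Statistics 17*, 722-740.

[10] Lu, J. (2016), "Random Choice and Private Information," *Econometrica 84*, 1983-2027.

[11] Maes, S. and R. Malhotra (2023), "Robust Hicksian Welfare Analysis under Individual Heterogeneity," arXiv:2303.01231.

[12] Maes, S. and R. Malhotra (2024), "Beyond the Mean: Testing Consumer Rationality through Higher Moments of Demand," arXiv:2407.01538.

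## Appendix: Proofs of Theorems

We use two standard facts about the Hermite interpolant $H$ of $f$ at nodes $t_1,\dots,t_p\in[0,1]$, counted with multiplicity. First, $|f(\ell)-H(\ell)|\le\|f^{(p)}\|_\infty\prod_i|\ell-t_i|/p!$. Second, the coefficient of $\ell^{p-1}$ in $H$ is the divided difference $f[t_1,\dots,t_p]$, which equals $f^{(p-1)}(t)/(p-1)!$ for some $t\in[0,1]$.

**Proof of Lemma 3.1:** For concave $B$, the function $\ell\mapsto u(\ell,B(\ell),v)$ is strictly quasi-concave. Thus $h(B,v)>\ell$ if and only if it increases immediately to the right of $\ell$. This condition is the same for $B$ and for the line that agrees with $B$ near $\ell$. For (3.1), take expectations in $f(h)=f(0)+\int f'(\ell)1\{h>\ell\}d\ell$. *Q.E.D.*

**Proof of Theorem 3.2:** By (3.1), $M_f=f(0)+F_1+F_2$, where

$$F_1=\int_0^\ell f'(t)S(t,c+w_1(t-\ell),w_1)\,dt,\qquad F_2=\int_\ell^1f'(t)S(t,c+w_2(t-\ell),w_2)\,dt.$$

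Since $D_j$ holds $c-w_j\ell$ fixed, $D_1F_1=f'S_1$ and $D_2F_2=-f'S_2$. Therefore

$$D_1D_2M_f=D_2(f'S_1)-D_1(f'S_2).$$

Taking $f=\ell$ gives $D_1D_2M_1=D_2S_1-D_1S_2$. Taking $f=\ell^2$ gives $D_1D_2M_2=2b+2\ell D_1D_2M_1$. These imply (3.2), because $D_1-D_2=(w_1-w_2)\partial_c$.

Now let $\bar S=\tilde S-S$. Under the hypothesis, (3.2) gives $\bar S_1=\bar S_2$ and $\partial_c\bar S_1=0$ for every pair of wages. Hence there is a bounded function $g$ such that, for each $w$, $\bar S(\ell,c,w)=g(\ell)$ for almost all $(\ell,c)$. For fixed $w$, $s<t$ and smooth $f$, it follows that

$$\int_s^tf'(\ell)\bar S(\ell,y+w\ell,w)\,d\ell=\int_s^tf'(\ell)g(\ell)\,d\ell$$

for almost every $y$. The left side is the difference between the populations of $E[f(\operatorname{median}\{s,h,t\})]$ on the line $y+w\ell$. It is continuous in $y$, by the maximum theorem and dominated convergence. So the equality holds for every $y$. Summing over segments gives $\tilde M_f(B)-M_f(B)=\int_0^1f'g$ for every $B\in\mathcal B_0$. *Q.E.D.*

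**Proof of Theorem 3.3:** Setting $\ell=1$ in (3.3) gives equal means. Conversely, suppose that the means agree. Let $\Psi(\ell,c,w)$ be the integral of $\tilde S-S$ over $[0,\ell]$, along the line through $(\ell,c)$ with slope $w$. It vanishes at $\ell=0$ and $\ell=1$. Comparing a two-segment frontier with the extension of its second segment gives $\Psi(\ell,c,w_1)=\Psi(\ell,c,w_2)$. Call the common value $\phi(\ell,c)$. The integral of $\tilde S-S$ along any segment is the increment of $\phi$. This gives (3.3), and (3.1) with $f=B$ gives (3.4).

For the last claim put $a=\underline w/3$. Let $v$ be uniform on $[a,\bar w+1]$, an interval of length $\Lambda$, and let

$$u(\ell,c,v)=c+\Lambda\phi(\ell,c)-a\ell^2/2-v\ell.$$

For $\phi$ small in $C^2$, we have $u_c>0$, $u_\ell<0$, and indifference curves with positive second derivative. Moreover, on every budget frontier type $v=a$ chooses $\ell=1$ and type $v=\bar w+1$ chooses $\ell=0$. Maximized utility is convex in $v$, with derivative $-h(B,v)$ almost everywhere. Integrating over $v$,

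$$M_1(B)=[B(1)-B(0)-3a/2]/\Lambda,$$

which does not depend on $\phi$. For $B\in\mathcal B_0$, away from kinks,

$$\Pr(h>\ell)=\frac{B'(\ell)-a\ell-a}{\Lambda}+\frac d{d\ell}\phi(\ell,B(\ell)).$$

Comparison with $\phi=0$ gives (3.3). *Q.E.D.*

**Proof of Theorem 4.1:** For fixed $\ell$, $T_x(\ell)$ is strictly increasing in $x$ for $x\le\ell$ and strictly decreasing for $x\ge\ell$. Thus $B_A$ equals $B$ on $A$ and $\max\{T_s,T_t\}$ on a gap $(s,t)$ of $A$. It has slope $w^+$ to the left of $A$ and slope $w^-$ to the right. So a union of $j$ nodes or cells gives at most $j-1$ nonconvex kinks. This proves the claims about which frontiers occur.

It suffices to prove (4.1) for one person. Order bundles by utility, breaking ties in favor of fewer hours. This is a linear order $\succ$. Let $z(A)$ be the best bundle on or below $B_A$, with hours $h(A)$. Then $z(A)=\max_{x\in A}z(x)$. For a bundle $q$ define

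$$Z_q=\{x:z(x)\succ q\},\qquad\chi_A(q)=1\{q\succeq z(A)\}=1\{Z_q\cap A=\emptyset\}.$$

Note that $\chi_A\chi_{A'}=\chi_{A\cup A'}$.

*Step 1: $Z_q$ meets each piece in an interval.* Let $x<x'<x''$ lie in one piece, with $x,x''\in Z_q$. The region on or below $B_{[x,x'']}$ is convex. It is the union of the closed regions on or below $B_{[x,x']}$ and $B_{[x',x'']}$, whose intersection is the region on or below $T_{x'}$. By connectedness, the segment from $z(x)$ to $z(x'')$ meets this intersection. By strict quasi-concavity every point of the segment is $\succ q$. Hence $x'\in Z_q$.

*Step 2: an exact expansion.* Telescoping first in $j$ and then in $i$ shows that

$$\chi_{[0,1]}=\sum_{i=1}^N\chi_{I_i}-\sum_{i=1}^{N-1}\chi_{a_i}+\sum_{i<j}(\chi_{I_i}-\chi_{a_i})\,\chi_{[a_i,a_{j-1}]}\,(\chi_{I_j}-\chi_{a_{j-1}}).$$

Suppose that the two outer factors of a term are nonzero. Then $Z_q$ meets $I_i$ and $I_j$ but contains neither $a_i$ nor $a_{j-1}$. By Step 1 the two cells lie in different pieces. Also, $Z_q$ has no point to the right of $a_i$ in the first of these pieces, and none to the left of $a_{j-1}$ in the second. The middle factor can therefore be replaced by the product of $\chi_P$ over the pieces strictly between. For each such piece, Step 1 gives

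$$\chi_P=\chi_{\min P}+\sum_{I\subset P}(\chi_I-\chi_{\min I}),$$

since only the first cell of $P$ that meets $Z_q$ can contribute to the sum. Multiplying out,

$$\chi_{[0,1]}=\sum_{i=1}^N\chi_{I_i}-\sum_{i=1}^{N-1}\chi_{a_i}+\sum_\tau\chi_\tau, \tag{A.1}$$

where $\chi_\tau$ is $\pi_\tau$ with each $[A]$ replaced by $\chi_A$. Let $z_\tau^-$ be the best $z(a_P)$ over the marked nodes, and $z_\tau^+$ the worst $z(I_P)$ over $P\in R$. Then

$$\chi_\tau(q)=(-1)^{|R|}\,1\{z_\tau^-\preceq q\prec z_\tau^+\}.$$

Call $\tau$ *active* if $z_\tau^-\prec z_\tau^+$.

The functions $1\{q\succeq z\}$ are linearly independent for distinct $z$. So, for any function $g$ of hours, there is a linear map that sends each of them to $g(\ell(z))$, where $\ell(z)$ denotes the hours in $z$. It sends $\chi_A$ to $M_g[A]$. Consequently $M_g\pi_\tau=0$ for inactive $\tau$, while for active $\tau$,

$$M_g\pi_\tau=(-1)^{|R|}\,[g(\ell(z_\tau^-))-g(\ell(z_\tau^+))]. \tag{A.2}$$

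By (A.1), the expression inside the absolute value in (4.1) equals $\sum_\tau M_{f-H_\tau}\pi_\tau$.

*Step 3: at most $2^{k+1}N$ patterns are active.* Fix $R$ and $q$. By Step 1, for each $P\in R$ at most one choice of $I_P$ makes $\chi_{I_P}(q)-\chi_{a_P}(q)$ nonzero. Hence the order intervals $[z_\tau^-,z_\tau^+)$ of active patterns with this $R$ are disjoint. Their lower endpoints are distinct, and each is $z(a_i)$ for an interior node. There are thus at most $N$ active patterns for each of at most $2^{k+1}$ sets $R$.

*Step 4: active patterns are local.* We first show that

$$h(x)>x\ \Longrightarrow\ z(x')\prec z(x)\text{ for all }x'<x,\ \text{ and }\ z(x')\succ z(x)\text{ for }x'\text{ slightly above }x. \tag{A.3}$$

If $h(x)>x$, then $z(x)$ is a local, and hence global, optimum on the line through $(x,B(x))$ with slope $w^-$. That line lies strictly above $T_{x'}$ for $x'<x$. Also, $T_{x'}(h(x))>T_x(h(x))$ for $x<x'\le h(x)$. This proves (A.3). Its mirror image holds when $h(x)<x$.

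Let $\tau$ be active, with leftmost cell $I$ and rightmost cell $J$. Every marked node $a$ lies weakly between these cells, and $z(a)$ is worse than both $z(I)$ and $z(J)$. By (A.3) and its mirror image, $h(a)=a$. So $\ell(z_\tau^-)$ is a marked node.

Next write $z_\tau^+=z(I_P)=z(x)$ with $x\in I_P$. Since $\tau$ is active, $x\ne a_P$. There are two cases.

- If $I_P=I$, then $x<\max I$. Here $h(x)>x$ would give a better point in $I$, and $h(x)<x$ would give $z(J)\prec z_\tau^+$.
- Otherwise $x>\min I_P$. Here $h(x)<x$ would give a better point in $I_P$, and $h(x)>x$ would give $z(I)\prec z_\tau^+$.

Each of these is impossible. Thus $\ell(z_\tau^+)=x$, which is within $\delta$ of a marked node.

*Step 5: the bound.* The function $f-H_\tau$ vanishes at the marked nodes. Within $\delta$ of one, it is at most $\|f^{(2k+2)}\|_\infty\delta^2/(2k+2)!$ in absolute value. Equation (A.2) and Steps 3 and 4 give (4.1) for one person. Now integrate over $v$. *Q.E.D.*

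**Proof of Theorem 2.1(a):** By Theorem 3.2, $\tilde\mu_B-\mu_B$ equals a fixed signed measure $\nu$ on $\mathcal B_0$. Let $B\in\mathcal B_k$, let $f$ be a polynomial, and subtract (4.1) for the two populations. The coefficients in each $\pi_\tau$ sum to zero, so the constant differences in moments cancel from the pattern terms. The convex terms contribute $N-(N-1)=1$ times $\int f\,d\nu$. Letting $N\delta^2\to0$ gives $\tilde M_f(B)-M_f(B)=\int f\,d\nu$. Polynomials are dense in $C[0,1]$, so $\tilde\mu_B-\mu_B=\nu$. *Q.E.D.*

**Proof of Theorem 4.2:** Put $m=k+1$ and $d=4m-2$. For $\theta=(\theta_0,\eta)\in\mathbb R\times\mathbb R^d$, let $\gamma_\theta(\ell)=\sum_{j=0}^d\theta_j\ell^j$. These will be the indifference curves. Choose $\theta^*$, and an open ball $U$ about $\eta^*$, such that for all $\eta\in U$ and $\ell\in[0,1]$,

$$\gamma_\theta'\in W,\qquad\gamma_\theta''>0,\qquad\gamma_\theta^{(2m-1)}>0.$$

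For $\gamma_{\theta^*}$ one can take a suitable parabola plus a small positive multiple of $\ell^{2m-1}$. Let $\varphi\ge0$ belong to $C_c^\infty(\mathbb R\times U)$, with $\varphi(\theta^*)>0$.

*Step 1: the populations.* Write $\partial_j=\partial/\partial\theta_j$, and let $e_0,\dots,e_d$ be the coordinate vectors. Let $C_0,\dots,C_{2m-1}$ be the cofactors of the last row in the matrix of commuting operators $(\partial_{i+j})_{i,j=0}^{2m-1}$. Put $X_j=C_j\varphi$. A determinant with a repeated row vanishes, so

$$\sum_j\partial_{i+j}X_j=0,\qquad i=0,\dots,2k. \tag{A.4}$$

Let $Y=e_0+s\sum_jX_je_j$, with $s\ge0$ small enough that $\sum_jY_j\ell^j\ge1/2$ for all $\theta$ and all $\ell\in[0,1]$. By (A.4) with $i=0$, $Y$ has zero divergence. For $v\in U$, let $\Theta(t,v)$ be the integral curve of $Y$ that equals $(t,v)$ for all sufficiently negative $t$. We have $Y_0\ge1/2$, and $Y=e_0$ outside a compact subset of $\mathbb R\times U$. Hence $\Theta$ is a diffeomorphism of $\mathbb R\times U$. By Liouville's theorem its Jacobian is one.

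Define $u(\ell,c,v)$ to be the unique $t$ with $\gamma_{\Theta(t,v)}(\ell)=c$, and let $v$ be uniform on $U$. This utility is smooth, increasing in $c$, decreasing in $\ell$, and strictly quasi-concave. The first population has $s=0$ and the second has a fixed $s>0$.

*Step 2: their moments.* For continuous $B$, let

$$V(\eta)=\max_\ell\,[B(\ell)-\gamma_{(0,\eta)}(\ell)],$$

with smallest maximizer $\ell_B(\eta)$. The function $V$ is Lipschitz, and $\partial_jV=-\ell_B^j$ almost everywhere for $j\ge1$. Each integral curve crosses the graph $\theta_0=V(\eta)$ exactly once. The crossing is that person's highest attainable indifference curve, and the chosen hours are $\ell_B(\eta)$.

The map from the crossing point $\eta$ to $v$ is a locally Lipschitz bijection of $U$. Since $\Theta$ has unit Jacobian, the Jacobian of this map is the determinant formed by $Y$ and the tangent vectors $e_j+(\partial_jV)e_0$, $j\ge1$. That determinant is $\sum_jY_j\ell_B^j$. Changing variables, for bounded measurable $f$,

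$$\tilde M_f(B)-M_f(B)=\frac s{|U|}\Delta_f(B),\qquad\Delta_f(B)=\int_Uf(\ell_B)\sum_j\ell_B^j\,X_j(V(\eta),\eta)\,d\eta. \tag{A.5}$$

For $f=\ell^i$ with $i\le2k$, $\Delta_f(B)$ is the flux of the field $\sum_jX_je_{i+j}$ through the Lipschitz graph of $V$. This field has compact support, and it has zero divergence by (A.4). The divergence theorem gives (i).

Since $r(k-1)\le2k$, Theorem 2.1(a) shows that $\tilde\mu_B-\mu_B$ is constant on $\mathcal B_{k-1}$. It is zero when $B$ is so low that the graph of $V$ misses the support of $\varphi$. This gives (ii).

*Step 3: averaging over frontiers.* Choose $0<x_1<\dots<x_m<1$. Let $B=\max_aL_a$, where the lines $L_a(\ell)=y_a+w_a\ell$ are drawn independently from smooth densities $\rho_a(y,w)$. Take $\rho_a$ positive at the tangent to $\gamma_{\theta^*}$ at $x_a$, and supported near that tangent. Then $B\in\mathcal B_k$.

Take small open intervals $O_a$ about $x_a$, with disjoint closures. Choose the supports of $\varphi$ and the $\rho_a$ so small that $B=L_a$ on $O_a$, and so that for all $\theta$ near the support of $\varphi$ and all $(y,w)$ in the support of $\rho_a$,

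$$\gamma_\theta(0)>y,\qquad\gamma_\theta'(t)=w\text{ for some }t\in O_a.$$

In particular, $\Delta_f(B)$ depends only on the values of $f$ on $\bigcup_aO_a$.

For curves $\gamma$ that are $C^2$-close to these $\gamma_\theta$, put

$$\Gamma_a(\gamma)=\Pr\big(y_a\le\min_\ell[\gamma(\ell)-w_a\ell]\big),\qquad\Gamma=\prod_a\Gamma_a.$$

The function $\gamma(\ell)-w\ell$ falls from $\gamma(0)$ to its minimum on the set where $\gamma'<w$. Substituting $y=\gamma(\ell)-w\ell$ there, as in the Kac-Rice formula for crossings, gives

$$\Gamma_a(\gamma)=\int_0^1K_a(\ell,\gamma(\ell),\gamma'(\ell))\,d\ell,\qquad K_a(\ell,p,q)=1-\int\rho_a(p-w\ell,w)(w-q)_+\,dw. \tag{A.6}$$

The function $K_a$ is smooth, and $-\partial_q^2K_a=\rho_a(p-q\ell,q)$.

Let $\nabla_g$ denote the derivative with respect to $\gamma$ in a smooth direction $g$. By the envelope theorem,

$$\nabla_g\Gamma_a(\gamma)=\int g(t)\,\rho_a(\gamma(t)-wt,w)\,dw,\qquad\text{where }\gamma'(t)=w.$$

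Now average (A.5) over $B$. For fixed $\eta$, almost surely a unique line $L_a$ determines $V(\eta)$. On that event, change variables from $y_a$ to $\theta_0=V(\eta)$, which is a translation. The other lines lie below $\gamma_\theta$ with probability $\prod_{b\ne a}\Gamma_b(\gamma_\theta)$. Summing over $a$ gives, for smooth $f$,

$$E\Delta_f(B)=\int\sum_jX_j\,\nabla_{f\ell^j}\Gamma(\gamma_\theta)\,d\theta=-\int\varphi\;\mathcal D_f\Gamma(\gamma_\theta)\,d\theta. \tag{A.7}$$

Here $\mathcal D_f=\det(\nabla_{f_i\ell^j})_{i,j=0}^{2m-1}$, with $f_i=\ell^i$ for $i\le2m-2$ and $f_{2m-1}=f$. The second equality is integration by parts, using $\partial_j=\nabla_{\ell^j}$ and the fact that each $C_j$ has odd order.

*Step 4: the determinant.* By (A.6), $\Gamma$ is an integral over $(t_1,\dots,t_m)\in[0,1]^m$ of $\prod_aK_a(t_a,p_a,q_a)$, where $p_a=\gamma(t_a)$ and $q_a=\gamma'(t_a)$. On the integrand, $\nabla_g$ acts as $\sum_a[g(t_a)\partial_{p_a}+g'(t_a)\partial_{q_a}]$. By the product rule,

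$$(\nabla_{f_i\ell^j})_{i,j}=J_f\;\operatorname{diag}_a\begin{pmatrix}\partial_{p_a}&\partial_{q_a}\\ \partial_{q_a}&0\end{pmatrix}J^{\top}.$$

The $i$th row of $J_f$ is $(f_i(t_1),f_i'(t_1),\dots,f_i(t_m),f_i'(t_m))$, and $J$ is $J_f$ for $f=\ell^{2m-1}$. The confluent Vandermonde determinant is $\det J=\prod_{a<b}(t_b-t_a)^4$. Replacing $f$ by its Hermite interpolant shows that $\det J_f=f[t_1,t_1,\dots,t_m,t_m]\det J$. The middle matrix has determinant $\prod_a(-\partial_{q_a}^2)$. So (A.7) becomes

$$E\Delta_f(B)=-\iint f[t_1,t_1,\dots,t_m,t_m]\;\varphi(\theta)\prod_{a<b}(t_b-t_a)^8\prod_a\rho_a\big(\gamma_\theta(t_a)-t_a\gamma_\theta'(t_a),\,\gamma_\theta'(t_a)\big)\,dt\,d\theta. \tag{A.8}$$

The weight multiplying the divided difference is nonnegative. It is positive near $(x_1,\dots,x_m,\theta^*)$, and it vanishes unless $t_a\in O_a$ for all $a$.

*Step 5: proof of (iii).* Let $\zeta_a$ be smooth, equal to one on $O_a$ and zero on the other $O_b$. The difference in the probability of the last segment is $s\Delta_{\zeta_m}(B)/|U|$. In (A.8) its divided difference is

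$$\frac{d}{dt}\prod_{a<m}(t-t_a)^{-2}\Big|_{t=t_m}<0.$$

So this difference is nonzero for some $B$.

The difference in mean consumption is $s/|U|$ times $\sum_a[y_a\Delta_{\zeta_a}(B)+w_a\Delta_{\ell\zeta_a}(B)]$. Both sides of (A.8) are linear in each $\rho_a$, so the formula also holds with $y\rho_a$ or $w\rho_a$ in place of $\rho_a$. On the right side, $(y,w)$ is then the tangent to $\gamma_\theta$ at $t_a$. Hence the expectation of the sum is the right side of (A.8) with divided difference

$$\gamma_\theta[t_1,t_1,\dots,t_m,t_m]=\gamma_\theta^{(2m-1)}(\bar t)/(2m-1)!>0,$$

where $\bar t\in[0,1]$. So mean consumption also differs for some $B$. *Q.E.D.*

**Proof of Theorem 2.1(b):** For $k\ge1$ use Theorem 4.2. For $k=0$ use Theorem 3.3 with $\phi\ne0$. Take $B$ to miss the support of $\phi$, and take $B'$ to have its only kink at a point where $\phi\ne0$. *Q.E.D.*

**Proof of Theorem 5.1:** The first two moments of $\hat h$ are $M_1$ and $M_2+E\varepsilon^2$. By Theorem 3.2 they identify $\sigma=\mu_{B'}-\mu_B$ for $B,B'\in\mathcal B_0$. Let $\sigma_i=\int\ell^i\,d\sigma$, and choose the pair so that $\sigma_1\ne0$.

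(a) The difference between the two observed characteristic functions is the product of the characteristic function of $\varepsilon$ and the Fourier transform of $\sigma$. That transform is entire and not identically zero, so its real zeros are isolated. Division and continuity identify the distribution of $\varepsilon$. The characteristic function of each $\mu_B$ is then known near zero, and hence everywhere, because it is entire.

(b) The difference between the two observed $j$th moments is $\sum_{i=1}^j\binom ji\sigma_iE\varepsilon^{j-i}$. The coefficient of $E\varepsilon^{j-1}$ is $j\sigma_1\ne0$, so the moments of $\varepsilon$ through order $r(k)-1$ are identified recursively. On $\mathcal B_k$ the binomial formula then gives $M_j$ for $j<r(k)$, and $M_{r(k)}$ up to a constant. Apply Theorem 2.1(a). *Q.E.D.*

**Proof of Theorem 5.2:** Since $\iint\omega\,dc\,dw=0$ for each $\ell$, the functions $\psi$, $\xi$, $\alpha_1$ and $\alpha_2$ are smooth with compact support. Let $\langle\cdot,\cdot\rangle$ pair distributions with test functions of $x$, and write $\kappa\omega$ for $\kappa(w_1)\omega(\ell,c,w_2)$. Because $S_1$ does not depend on $w_2$,

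$$\beta=\langle S_1-b,\kappa\omega\rangle=\langle S_1,(w_1-w_2)\partial_c\psi\rangle-\langle b,\kappa\omega\rangle.$$

Applying the second formula in (3.2), and then the first,

$$\beta=\langle D_1D_2M_1,\psi\rangle+\langle b,\xi\rangle=\langle M_1,\alpha_1\rangle+\langle M_2,\alpha_2\rangle.$$

As $\int\alpha_2\,dx=0$, adding $E\varepsilon^2$ to $M_2$ has no effect. Thus each summand has mean $\beta$. The ratios $\alpha_j/p$ are bounded and $E\hat h^4<\infty$, so the central limit theorem applies. *Q.E.D.*
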